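# Tight Generalization Bounds for Algorithms with Stable Estimation Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feldman and Vondrák (2018) used differential privacy to show that the estimation error of a $\gamma$-uniformly stable algorithm is $O(\gamma+\sqrt{\beta\log(1/\delta)})$ with probability $1-\delta$. Here $\beta\le 2\gamma+1/n$ is the sensitivity of the estimation error itself. As a function of $\gamma$ alone this bound has been superseded, and the optimal bound is now known. That bound does not benefit from a small $\beta$, however, and the known lower bounds give only $\beta\log(1/\delta)$ in place of its square root.

We show that the square root is correct. We determine the worst-case estimation error up to an absolute constant as a function of all four parameters $n,\gamma,\beta,\delta$. We also determine the exponent of the tail, within a factor of about two for small deviations and asymptotically exactly for algorithms with small training error. For symmetric $\varepsilon$-differentially private predictors, we show that the worst-case probability of training error at most $\alpha$ and true error at least $1/4$ is $\exp(-(1+o(1))\ln^2(1/\alpha)/(2\varepsilon))$. All the lower bounds come from reversing the privacy argument: a private algorithm that overfits slightly is turned into a deterministic stable algorithm that occasionally does the same.

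## 1 Introduction

We ask how far the privacy-based generalization bound of Feldman and Vondrák [FV18] can be improved, and we use their notation. A *data-dependent function* is a map $M:Z^n\times Z\to[0,1]$. The main example is the loss at $z$ of a model trained on $\bar s=(s_1,\dots,s_n)$. For $q:Z\to\mathbb R$ and a distribution $\mathcal P$, write $\mathcal E_{\mathcal P}[q]=\mathbb E_{z\sim\mathcal P}\,q(z)$ and $\mathcal E_{\bar s}[q]=\frac1n\sum_i q(s_i)$. The *estimation error* of $M$ is
$$\Delta_{\bar s}(M)=\mathcal E_{\mathcal P}[M(\bar s)]-\mathcal E_{\bar s}[M(\bar s)].$$
A function of $\bar s$ has *sensitivity* $c$ if replacing one element of $\bar s$ changes it by at most $c$.

**Definition 1.1.** $M$ has *uniform stability* $\gamma$ if $M(\cdot,z)$ has sensitivity $\gamma$ for every $z$. It is *$(\gamma,\beta)$-stable* relative to $\mathcal P$ if, in addition, $\Delta_{\bar s}(M)$ has sensitivity $\beta$.

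The parameter $\beta$ appears in the remark closing Section 3 of [FV18], under the name *estimation error stability*. One can always take $\beta=2\gamma+1/n$, but much smaller values occur. For example, if a replacement changes the loss only on a set of true and empirical measure at most $\rho$, then $\beta=2\rho\gamma+1/n$ works.

Three upper bounds are known. Let $\delta\le1/e$ and $p=\ln(1/\delta)$. Each of the following holds with probability at least $1-\delta$ over $\bar s\sim\mathcal P^n$, with absolute implied constants:
$$\Delta_{\bar s}(M)\le\gamma+\beta\sqrt{np/2};\tag{1}$$
$$\Delta_{\bar s}(M)\le O\big(\gamma+\sqrt{\beta p}\big);\tag{2}$$
$$\Delta_{\bar s}(M)\le O\big(\gamma p+\sqrt{p/n}\big).\tag{3}$$
Eq. (1) is the argument of Bousquet and Elisseeff [BE02], which combines $|\mathbb E\,\Delta_{\bar s}(M)|\le\gamma$ with McDiarmid's inequality. Eq. (2) is from [FV18]. Eq. (3) was proved with extra logarithmic factors in [FV19, BKZ20], and in this form by Nguyen-Cung and Nguyen [NN26a, NN26b].

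In terms of $\gamma$ alone, eq. (3) is optimal whenever it is below $1$ [Dew26, NN26b]. This does not settle eq. (2). To guarantee sensitivity $\beta$, those lower bounds must be applied with uniform stability $O(\beta)$, and they then give only $\beta p+\sqrt{p/n}$. Since $\sqrt{\gamma p}$ was improved to $\gamma p$, one might expect that $\sqrt{\beta p}$ can be improved to $\beta p$, or at least that the arguments behind eqs. (2) and (3) can be combined to beat both.

### 1.1 Our Results

Neither improvement is possible. The worst case is the minimum of the three bounds. Let
$$B(p)=\min\Big\{1,\ \ \gamma+\beta\sqrt{np},\ \ \gamma+\sqrt{\beta p},\ \ \gamma p+\sqrt{p/n}\Big\},\qquad p_\delta=\min\{n,\ln(1/\delta)\}.$$

**Theorem 1.2.** There are absolute constants $c,C>0$ such that the following holds for all $n\ge1$ and $\gamma,\beta\in(0,1]$. For every $\mathcal P$ and every $(\gamma,\beta)$-stable $M$,
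$$\Pr[\Delta_{\bar s}(M)>C\cdot B(p_\delta)]\le\delta\quad\text{for all }\delta\in(0,1/20].\tag{4}$$
Conversely, there are a distribution $\mathcal P$ on a finite domain and a deterministic $(\gamma,\beta)$-stable $M$ with
$$\Pr[\Delta_{\bar s}(M)\ge c\cdot B(p_\delta)]\ge\delta\quad\text{for all }\delta\in(0,1/20].\tag{5}$$

The new part is eq. (5), in which one function is extremal at all confidence levels. For $1/n\le\beta\le\gamma$, it shows that eq. (2) is optimal throughout the range $\beta/\gamma^2\le p\le1/\beta$.

For example, let $\gamma=n^{-1/2}$, $\beta=n^{-3/4}$ and $p=n^{1/2}$. Eqs. (1) and (3) give only $O(1)$, and the earlier lower bounds give $n^{-1/4}$. The true order is $n^{-1/8}$.

The next theorem concerns the constant in the exponent.

**Theorem 1.3.** For every $(\gamma,\beta)$-stable $M$ and every $t>0$,
$$\Pr[\Delta_{\bar s}(M)\ge\gamma+t]\le e^{-2t^2/\beta}.\tag{6}$$
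If moreover $\mathcal E_{\bar s}[M(\bar s)]\le\alpha$ for all $\bar s$, where $\alpha>0$, then
$$\Pr[\Delta_{\bar s}(M)\ge\gamma+t]\le(e\alpha/t)^{t/\beta}.\tag{7}$$
Conversely, fix $\alpha,t>0$ with $\alpha+t<1$. Let $n\to\infty$ with $\gamma\to0$, $n\beta\to\infty$ and $\gamma/(\beta\ln n)\to\infty$. Then there are distributions and $(\gamma,\beta)$-stable functions with $\mathcal E_{\bar s}[M(\bar s)]\le\alpha$ for all $\bar s$ and
$$\Pr[\Delta_{\bar s}(M)\ge t]\ge\exp\left(-(1+o(1))\,\frac t\beta\,\ln\frac{(\alpha+t)(1-\alpha)}{\alpha(1-\alpha-t)}\right).\tag{8}$$

Eq. (6) is Hoeffding's inequality with $1/\beta$ in place of the sample size. For $\alpha=(1-t)/2$, the exponent in eq. (8) is asymptotic to $(4t^2+O(t^4))/\beta$. So in this regime the best constant $C$ in the bound $\gamma+C\sqrt{\beta\ln(1/\delta)}$ lies between $1/2$ and $1/\sqrt2$. The corresponding constant in [FV18] is $8$.

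As $\alpha\to0$, the coefficients of $1/\beta$ in the exponents of eqs. (7) and (8) are both $t\ln(1/\alpha)+O_t(1)$. Thus, for algorithms that nearly fit their data, the privacy argument gives the correct leading constant. We do not determine the exact exponent for fixed $\alpha$.

**Our techniques.** The proof in [FV18] runs a stable algorithm many times and privately selects a run that overfits. We go in the opposite direction. We start with an $\varepsilon$-private algorithm and fix an exponential random threshold for each of its outputs. The *level* of an output measures how far its probability exceeds its threshold. Privacy makes every level a function of sensitivity $1$.

With probability about $e^{-\varepsilon L}$, one output has level at least $L$ and all the others have level $0$. This output can be switched on gradually over $L$ replacements. Randomized response with $\varepsilon\approx\theta$ has estimation error about $\theta$, so we obtain
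$$\gamma\approx1/L,\qquad\beta\approx\theta/L,\qquad p\approx\theta L.$$
The last two relations give $\theta\approx\sqrt{\beta p}$.

Two further steps are needed. To cover all $\delta$ at once, we combine many scales so that only one is active on any dataset. To get the right constant, we must keep the estimation error from dropping when several outputs tie. We do this by showing that every dataset has only polynomially many positive levels, and then averaging the corresponding outputs in a stable way.

**Applications.** Section 6 treats the two kinds of applications considered in [FV18]. For convex learning, we show that eq. (3) cannot be improved by assuming a smooth convex loss and an output that is stable in the Euclidean norm.

For differentially private prediction, [FV18] notes that its bounds are incomparable with the multiplicative bounds of Dwork and Feldman [DF18]. Consider the event that the training error is at most $\alpha$ and the true error is at least $1/4$. The additive bounds give an exponent of order at most $1/\varepsilon$ for its probability. The moment inequality of [DF18] gives the exponent $(1-o(1))\ln^2(1/\alpha)/(4\varepsilon)$, provided the training error is at most $\alpha$ on every dataset. For predictors that ignore the order of the examples, we remove this proviso, double the exponent, and prove that the resulting constant is optimal (Theorem 6.2).

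### 1.2 Additional related work

Liu and Lu [LL20] proved a tight lower bound for uniform stability at constant probability. The closest work to ours is that of Dewasurendra [Dew26]. That construction uses a ramp and a maximum to turn a unique extreme feature into an estimation error of order $\gamma p$, simultaneously over $p$. We share the idea of ramping up a rare winner, but must also control the sensitivity of the resulting error on all datasets.

Our tools have several sources. Exponential races are standard in graph decomposition [MPX13] and channel simulation [LE18]. Correlated sampling was used in [BGH+23] to make private algorithms replicable. Our bound on the number of positive levels follows the idea of random coverings of low multiplicity [ER62], and the weights in Lemma 5.2 come from the power mechanism [EMMZ20]. Eqs. (6) and (7) optimize the selection argument of [BNS+16, FV18] by writing it as a differential inequality, in the manner of [Cha07].

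## 2 Preliminaries

We write $x_+=\max\{x,0\}$. Two datasets are *neighbors* if they differ in one element. Maxima and minima of functions of sensitivity $c$ have sensitivity $c$.

We use the Efron–Stein inequality in the following form [BLM13]. If $X$ is a function of independent variables $T_i$, and $X^{(i)}$ is a function of all of them except $T_i$, then $\operatorname{Var}X\le\sum_i\mathbb E(X-X^{(i)})^2$.

Let $\pi_{\bar s}$ be the output distribution of a randomized algorithm with finite range $\mathcal Q$. The algorithm is *$\varepsilon$-differentially private* [DMNS06] if $\pi_{\bar s}(q)\le e^\varepsilon\pi_{\bar s'}(q)$ for all $q$ and all neighbors $\bar s,\bar s'$. We discard outputs of probability zero.

Our examples use *randomized response*. Let $\mathcal P$ be uniform on $Z=[4n^2]$, and let $0<b<a<1$. The algorithm $\mathrm{RR}(a,b)$ outputs a function $q:Z\to\{0,1\}$ with independent values. The mean of $q(z)$ is $b$ if $z$ occurs in $\bar s$, and $a$ otherwise. Call the pair $(\bar s,q)$ *typical* if
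$$|\mathcal E_{\bar s}[q]-b|\le2/\sqrt n\quad\text{and}\quad|\mathcal E_{\mathcal P}[q]-a|\le2/\sqrt n.$$

**Lemma 2.1.** $\mathrm{RR}(a,b)$ is differentially private with parameter $\varepsilon(a,b)=\ln\frac{a(1-b)}{b(1-a)}$. For $\bar s\sim\mathcal P^n$ and $q\sim\pi_{\bar s}$, the pair $(\bar s,q)$ is typical with probability at least $3/4$.

*Proof.* A replacement removes at most one point from the set of elements of $\bar s$ and adds at most one. The removal multiplies $\pi_{\bar s}(q)$ by at most $a/b$, and the addition by at most $(1-b)/(1-a)$. This proves privacy.

The elements of $\bar s$ are distinct except with probability at most $1/8$. When they are distinct, Chebyshev's inequality shows that the first condition fails with probability at most $1/16$. For every $\bar s$, the mean of $\mathcal E_{\mathcal P}[q]$ is within $1/(4n)$ of $a$, and its variance is at most $1/(16n^2)$. So the second condition fails with probability at most $1/32$. ∎

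For $\theta\in(0,1]$ we have
$$2\theta\le\varepsilon\big(\tfrac12+\tfrac\theta4,\tfrac12-\tfrac\theta4\big)=2\ln\tfrac{2+\theta}{2-\theta}\le3\theta.\tag{9}$$

For a fixed $q:Z\to\{0,1\}$, let $D_q(\bar s)=\mathcal E_{\mathcal P}[q]-\mathcal E_{\bar s}[q]$. This function has sensitivity $1/n$. For $\tau>0$ define
$$f_{q,\tau}(\bar s,z)=q(z)\cdot\frac{\tau}{\max\{\tau,D_q(\bar s)\}}.$$
Then $0\le f_{q,\tau}\le q$. The fraction is $(1/\tau)$-Lipschitz in $D_q$, so $f_{q,\tau}$ has uniform stability $1/(n\tau)$. Moreover,
$$\Delta_{\bar s}(f_{q,\tau})=\tau\quad\text{whenever }D_q(\bar s)\ge\tau.\tag{10}$$

## 3 From Private Algorithms to Stable Ones

Fix an $\varepsilon$-differentially private algorithm with finite range $\mathcal Q$. A *race* for it is a family $(T_q)_{q\in\mathcal Q}$ of independent exponential variables of mean $1$, independent of the data. The *level* of $q$ is
$$\lambda_q(\bar s)=\frac1\varepsilon\left(\ln\frac{\pi_{\bar s}(q)}{T_q}\right)_+.$$
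By privacy, every $\lambda_q$ has sensitivity $1$ for every outcome of the race. We say that $q$ *wins by $L$* at $\bar s$ if $\lambda_q(\bar s)\ge L$ and all other levels at $\bar s$ are zero.

**Lemma 3.1.** For every fixed $\bar s$, the following hold over the randomness of the race.

1. For $L>0$, the output $q$ wins by $L$ with probability at least $\pi_{\bar s}(q)\,e^{-\varepsilon L-1}$.
2. For $L\ge0$, $\ \sum_q\Pr[\lambda_q(\bar s)>L]\le e^{-\varepsilon L}$.
3. At least $k$ levels are positive with probability at most $1/k!$.

*Proof.* Write $\pi=\pi_{\bar s}$ and $x=\pi(q)e^{-\varepsilon L}$. The output $q$ wins by $L$ exactly when $T_q\le x$ and $T_r\ge\pi(r)$ for all $r\ne q$. This has probability
$$(1-e^{-x})\,e^{-1+\pi(q)}\ge xe^{-x}e^{-1+\pi(q)}\ge x/e.$$
Part 2 follows from $\Pr[T_q<x]\le x$. For part 3, a union bound gives $\sum_{|I|=k}\prod_{q\in I}\pi(q)\le1/k!$. ∎

The following corollary is the simplest form of the reduction.

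**Corollary 3.2.** Let $A$ be $\varepsilon$-differentially private, with a finite range consisting of functions $Z\to[0,1]$. For every $\mathcal P$, every $\gamma>0$ and every set $G$ of pairs $(\bar s,q)$, there is a deterministic $M$ with uniform stability $\gamma$ such that
$$\Pr[(\bar s,M(\bar s))\in G]\ge e^{-\varepsilon/\gamma-1}\Pr[(\bar s,A(\bar s))\in G].$$

*Proof.* Let $M(\bar s,z)=\max_q\,q(z)\min\{1,\gamma\lambda_q(\bar s)\}$. This function has uniform stability $\gamma$, and $M(\bar s)=q$ when $q$ wins by $1/\gamma$. By Lemma 3.1, the inequality holds on average over the race. Hence it holds for some outcome of the race. ∎

This function need not have a small $\beta$. The next two sections use the levels more carefully.

## 4 The Worst-Case Tail

For integers $j\ge0$, let
$$p_j=2^j,\qquad\theta_j=\min\{1,\gamma p_j,\sqrt{\beta p_j}\},\qquad\mathcal J=\{j:\theta_j\ge32\sqrt{p_j/n}\}.$$
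The set $\mathcal J$ is finite. It consists of the scales at which we must exceed ordinary sampling error.

**Lemma 4.1.** There is a deterministic $(\gamma,\beta)$-stable function $M_0$ on a finite domain such that $\Delta_{\bar s}(M_0)\ge0$ for all $\bar s$, and
$$\Pr[\Delta_{\bar s}(M_0)\ge\theta_j/160]\ge e^{-7p_j}\quad\text{for all }j\in\mathcal J.$$

*Proof.* All scale indices in this proof range over $\mathcal J$. Set
$$\tau_j=\theta_j/8,\qquad L_j=p_j/\theta_j=\max\{p_j,\,1/\gamma,\,\sqrt{p_j/\beta}\}.$$
The sequence $L_j$ is nondecreasing, and the definitions give
$$1/L_j\le\gamma,\qquad\tau_j/L_j\le\beta,\qquad n\tau_j\ge L_j,\qquad n\tau_j^2\ge16p_j.\tag{11}$$
For each $j$, take an independent race for $\mathrm{RR}(\frac12+\frac{\theta_j}4,\frac12-\frac{\theta_j}4)$, with thresholds $T_{j,q}$ and levels $\lambda_{j,q}$. By eq. (9), its privacy parameter satisfies $2p_j\le\varepsilon_jL_j\le3p_j$. Define the following functions of $\bar s$:
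$$h_{j,q}=\min\left\{1,\ \frac{\lambda_{j,q}}{L_j},\ \frac{n(D_q-\tau_j)_+}{L_j}\right\},\qquad g_{j,q}=\Big(h_{j,q}-\frac12-\max_{i\ge j,\ (i,r)\ne(j,q)}h_{i,r}\Big)_+.$$
Our function is
$$M_0(\bar s,z)=\frac15\sum_{j,q}g_{j,q}(\bar s)\,f_{q,\tau_j}(\bar s,z).$$

*Stability.* On any dataset at most one weight $g_{j,q}$ is positive. Indeed, suppose that $g_{j,q}$ and $g_{i,r}$ are positive for two distinct pairs with $i\ge j$. Then $h_{i,r}>1/2$, which forces $h_{j,q}>1$, a contradiction. Consequently $M_0$ has range in $[0,1]$, and at most two terms of the sum change between neighboring datasets.

The function $h_{j,q}$ has sensitivity $1/L_j$. Since $L_i\ge L_j$ for $i\ge j$, the weight $g_{j,q}\in[0,1/2]$ has sensitivity $2/L_j$. By eq. (11), each term of the sum has uniform stability at most $2/L_j+1/(2n\tau_j)\le5\gamma/2$. Thus $M_0$ has uniform stability $\gamma$.

If $g_{j,q}>0$, then $D_q>\tau_j$. So eq. (10) gives
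$$\Delta_{\bar s}(M_0)=\frac15\sum_{j,q}\tau_j\,g_{j,q}(\bar s)\ge0.\tag{12}$$
Each summand has sensitivity $2\tau_j/L_j\le2\beta$. Hence $M_0$ is $(\gamma,\beta)$-stable for every outcome of the races.

*The tail on average.* Let
$$X_j=\Pr_{\bar s}\big[\max_q g_{j,q}(\bar s)\ge1/4\big],$$
which is a function of the races. Suppose that some $q$ wins race $j$ by $L_j$, that $(\bar s,q)$ is typical, and that every level in every race $i>j$ is at most $L_i/4$. Typicality gives $D_q\ge\theta_j/2-4/\sqrt n\ge2\tau_j$. Therefore $h_{j,q}=1$ by eq. (11), and $g_{j,q}\ge1/4$.

For fixed $\bar s$, the condition on the higher races is independent of race $j$. By Lemma 3.1(2), it fails with probability at most $\sum_{i>j}e^{-p_i/2}\le e^{-1}+e^{-2}+e^{-4}+\dots<0.53$. Lemmas 2.1 and 3.1(1) now give
$$\mathbb E X_j\ge0.47\cdot\tfrac34\cdot e^{-3p_j-1}\ge e^{-6p_j}.$$

*Fixing the races.* Let $Y_{i,r}=\Pr_{\bar s}[h_{i,r}(\bar s)>0]$. The event $h_{i,r}>0$ requires $D_r>\tau_i$. So Hoeffding's inequality and eq. (11) give $Y_{i,r}\le e^{-32p_i}$ for every outcome of the races. Also $\sum_r\mathbb EY_{i,r}\le1$, by Lemma 3.1(2) with $L=0$.

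The variable $X_j$ depends only on the races $i\ge j$. Replacing $h_{i,r}$ by zero in its definition removes the dependence on $T_{i,r}$ and changes $X_j$ by at most $Y_{i,r}$. By the Efron–Stein inequality,
$$\operatorname{Var}X_j\le\sum_{i\ge j}\sum_r\mathbb EY_{i,r}^2\le\sum_{i\ge j}e^{-32p_i}\le2e^{-32p_j}.$$
Chebyshev's inequality gives $\Pr[X_j<e^{-6p_j}/2]\le8e^{-20p_j}$. These probabilities sum to less than $1$. Hence some outcome of the races has $X_j\ge e^{-7p_j}$ for all $j$. For that outcome, eq. (12) gives the claim, since $\tau_j/20=\theta_j/160$. ∎

It remains to add two elementary examples, one for the term $\gamma$ and one for sampling error.

*Proof of Theorem 1.2.* For $\ln(1/\delta)\le n$, eq. (4) follows from the best of eqs. (1)–(3) and the trivial bound $1$. For smaller $\delta$, use that $\Delta_{\bar s}(M)$ has mean at most $\gamma$ and varies by at most $\beta n$. It is therefore always at most $\min\{1,\gamma+\beta n\}=B(n)$.

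We turn to eq. (5). Under the uniform distribution on $[2n]$, let $U(\bar s)$ be the set of points that do not occur in $\bar s$, and put
$$M_1(\bar s,z)=\frac\gamma2\cdot\frac{\mathbf 1[z\in U(\bar s)]}{\mathcal P(U(\bar s))}.$$
This function takes values in $[0,\gamma]$, and its estimation error is identically $\gamma/2$. So it is $(\gamma,0)$-stable.

Under the uniform distribution on $\{0,1\}$, put $M_2(\bar s,z)=\min\{1,\beta n\}\cdot z$. This function is $(0,\beta)$-stable. Its estimation error is $\min\{1,\beta n\}/(2n)$ times a sum of $n$ independent signs. By the Paley–Zygmund inequality, a sum of $m$ signs is at least $\sqrt m/2$ with probability at least $3/32$. For an integer $1\le p\le n$, split the signs into $p$ blocks of size at least $n/(2p)$. This gives
$$\Pr[\Delta_{\bar s}(M_2)\ge\sigma(p)/6]\ge(3/32)^p,\qquad\text{where }\sigma(p)=\min\{1,\beta n\}\sqrt{p/n}.\tag{13}$$

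Let $\mathcal P$ be the product of the three distributions, and let $M=(M_0+M_1+M_2)/3$, where each summand reads its own coordinate of the data. Then $M$ is $(\gamma,\beta)$-stable, and the three estimation errors are independent. We claim that for an absolute constant $c'>0$ and every $p_j\le n$,
$$\Pr[\Delta_{\bar s}(M)\ge c'B(p_j)]\ge e^{-8p_j}.\tag{14}$$
We always have $B(p_j)\le\gamma+\sqrt{p_j/n}+\theta_j$. There are two cases.

- If $j\in\mathcal J$, then $B(p_j)\le\gamma+2\theta_j$. The claim follows from Lemma 4.1 and $\Pr[\Delta_{\bar s}(M_2)\ge0]\ge1/2$.
- If $j\notin\mathcal J$, then $B(p_j)\le\gamma+33\sigma(p_j)$. For $\beta\ge1/n$ this follows from $\theta_j<32\sqrt{p_j/n}$, and for $\beta<1/n$ from the second entry of $B$. The claim follows from eq. (13) and $\Delta_{\bar s}(M_0)\ge0$.

Finally, $B(p)/p$ is nonincreasing. If $\delta\le e^{-8}$, apply eq. (14) to the largest $p_j\le\min\{n,\ln(1/\delta)/8\}$. It satisfies $B(p_\delta)\le16B(p_j)$. If $e^{-8}<\delta\le1/20$, then $B(p_\delta)\le8B(1)\le8(\gamma+\sigma(1))$, and eq. (13) with $p=1$ suffices. ∎

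## 5 The Exponent of the Tail

We begin with the upper bounds. Private selection among many runs is replaced here by an exponential tilt of a single run.

**Lemma 5.1.** Let $M$ be $(\gamma,\beta)$-stable and let $u\ge0$. Let $\mu$ have density proportional to $e^{u\Delta_{\bar s}(M)}$ with respect to $\mathcal P^n$, and put $v=\mathbb E_\mu\,\mathcal E_{\bar s}[M(\bar s)]$. Then
$$\mathbb E_\mu\,\mathcal E_{\mathcal P}[M(\bar s)]\le\gamma+\min\{v+u\beta/4,\ e^{u\beta}v\}.$$

*Proof.* Let $\varepsilon=u\beta$. Fix $i$ and condition on all elements other than $s_i$. The conditional law $\nu$ of $s_i$ has a density $\rho$ with respect to $\mathcal P$, and $\rho(z')\le e^\varepsilon\rho(z)$ for all $z,z'$. Let $m(z)=M(\bar s^{\,i\leftarrow z},z)$, where $\bar s^{\,i\leftarrow z}$ is $\bar s$ with $s_i$ replaced by $z$. Then
$$M(\bar s,s_i)=m(s_i),\qquad\mathcal E_{\mathcal P}[M(\bar s)]\le\gamma+\mathcal E_{\mathcal P}[m].$$
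Put $x=\mathcal E_\nu[m]$ and $y=\mathcal E_{\mathcal P}[m]$. Multiply the inequality for $\rho$ by $m(z)(1-m(z'))$ and integrate over $\mathcal P\times\mathcal P$. This gives $y(1-x)\le e^\varepsilon x(1-y)$, that is,
$$y\le\phi(\varepsilon):=\frac{e^\varepsilon x}{1-x+e^\varepsilon x}.$$
Clearly $\phi(\varepsilon)\le e^\varepsilon x$. Also $\phi(0)=x$ and $\phi'=\phi(1-\phi)\le1/4$, so $\phi(\varepsilon)\le x+\varepsilon/4$. Average both bounds over the conditioning and over $i$. The average of $x$ is $v$. ∎

*Proof of eqs. (6) and (7) in Theorem 1.3.* Let $\psi(u)=\ln\mathbb E\,e^{u\Delta_{\bar s}(M)}$, so that $\psi(0)=0$ and $\psi'(u)=\mathbb E_\mu\Delta_{\bar s}(M)$. Lemma 5.1 gives $\psi'(u)\le\gamma+u\beta/4$. Hence $\psi(u)\le u\gamma+u^2\beta/8$, and Markov's inequality with $u=4t/\beta$ gives eq. (6).

If the empirical mean is always at most $\alpha$, then $\psi'(u)\le\gamma+\alpha e^{u\beta}$. Hence $\psi(u)\le u\gamma+\alpha e^{u\beta}/\beta$. For $t>\alpha$, the choice $e^{u\beta}=t/\alpha$ gives eq. (7). For $t\le\alpha$, eq. (7) is trivial. ∎

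The weights in Section 4 vanish when two outputs tie, which costs a constant factor in the exponent. For eq. (8) we use weights that sum exactly to the largest level.

**Lemma 5.2.** Let $m\ge3$ and $\kappa=\ln m$. For a nonnegative vector $x$, define
$$W_q(x)=\|x\|_\infty\cdot\frac{x_q^\kappa}{\sum_r x_r^\kappa},\qquad W(0)=0.$$
If the supports of $x$ and $x'$ lie in a common set of $m$ coordinates, then
$$\|W(x)-W(x')\|_1\le(1+2e\ln m)\,\|x-x'\|_\infty.$$

*Proof.* Restrict to these $m$ coordinates. By continuity we may assume that both vectors are positive on them. Move along the segment between the two vectors with velocity $\|\dot x\|_\infty=1$, and let $y_q=x_q^\kappa/\sum_r x_r^\kappa$. Differentiation and Hölder's inequality give
$$\|\dot y\|_1\le2\kappa\,\frac{\sum_q x_q^{\kappa-1}}{\sum_q x_q^\kappa}\le\frac{2\kappa\,m^{1/\kappa}}{\|x\|_\kappa}\le\frac{2e\kappa}{\|x\|_\infty}.$$
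The factor $\|x\|_\infty$ changes at rate at most $1$, and $\|y\|_1=1$. So $\|\dot W\|_1\le1+2e\kappa$ almost everywhere on the segment. ∎

*Proof of eq. (8) in Theorem 1.3.* Let $L=t/\beta$ and $\eta=2/\sqrt n+L/n$. The assumptions give $L\to\infty$ and $\eta\to0$. Take a race for $\mathrm{RR}(\alpha+t+\eta,\alpha-\eta)$. Its privacy parameter $\varepsilon$ tends to $\varepsilon(\alpha+t,\alpha)$, which is the logarithm in eq. (8). Define
$$h_q(\bar s)=\min\big\{L,\ \lambda_q(\bar s),\ n(D_q(\bar s)-t)_+,\ n(\alpha-\mathcal E_{\bar s}[q])_+\big\}.$$
Each $h_q$ has sensitivity $1$. With $W$ as in Lemma 5.2 for $m=2n^2$, put
$$M(\bar s,z)=\frac1L\sum_q W_q(h(\bar s))\,f_{q,t}(\bar s,z).$$

The weights $W_q/L$ sum to $\max_q h_q/L\le1$. They are supported on functions $q$ with $\mathcal E_{\bar s}[q]<\alpha$ and $D_q>t$. Therefore $M$ has range in $[0,1]$, and its empirical mean is always at most $\alpha$. By eq. (10),
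$$\Delta_{\bar s}(M)=\beta\max_q h_q(\bar s),$$
which has sensitivity $\beta$.

Call an outcome of the race *sparse* if every dataset has at most $n^2$ positive levels. For a sparse outcome, Lemma 5.2 applies to every pair of neighbors. So for large $n$ the uniform stability of $M$ is at most
$$\frac{1+2e\ln(2n^2)}L+\frac1{nt}=O(\beta\ln n)\le\gamma.$$
By Lemma 3.1(3) and a union bound over datasets, the race fails to be sparse with probability at most $(4n^2)^n/(n^2)!$. This is at most $e^{-n^2}$ for large $n$.

If $q$ wins by $L$ and $(\bar s,q)$ is typical, then $h_q=L$ by the choice of $\eta$, and so $\Delta_{\bar s}(M)=t$. By Lemmas 2.1 and 3.1(1), this happens with probability at least $\frac34e^{-\varepsilon L-1}$ over the data and the race. Hence some sparse outcome satisfies
$$\Pr_{\bar s}[\Delta_{\bar s}(M)\ge t]\ge\tfrac34e^{-\varepsilon L-1}-e^{-n^2}=e^{-(1+o(1))\varepsilon L}.$$
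The last step uses $L=o(n)$ and $L\to\infty$. ∎

## 6 Applications

### 6.1 Learning with Smooth Convex Losses

Stability analyses of convex ERM and gradient descent [BE02, HRS16] bound the Euclidean distance between the outputs on neighboring datasets. This property alone does not improve eq. (3), even for convex quadratic losses.

**Corollary 6.1.** Let $p\ge1$, and suppose that $\theta=\min\{1,\gamma p\}\ge16/\sqrt n$. There are a distribution, a convex, $1$-Lipschitz, $1$-smooth loss with range in $[0,1]$ on a Euclidean unit ball, and a deterministic algorithm $w(\bar s)$ such that:

- $\|w(\bar s)-w(\bar s')\|_2\le\gamma$ for all neighbors $\bar s,\bar s'$;
- the estimation error is at least $\theta/8$ with probability at least $e^{-14p}$.

*Proof.* Take a race for $\mathrm{RR}(\frac12+\frac\theta4,\frac12-\frac\theta4)$. On the unit ball of $\mathbb R^{\mathcal Q}$, let $\ell(w,z)=\frac12\sum_q q(z)w_q^2$. Set
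$$h_q=\min\{1,\gamma\lambda_q/4\},\qquad w_q=\big(h_q-\max_{r\ne q}h_r\big)_+.$$
At most one coordinate of $w(\bar s)$ is nonzero, and each coordinate has sensitivity $\gamma/2$. This gives the first property.

If $q$ wins by $4/\gamma$ and $(\bar s,q)$ is typical, then $\ell(w(\bar s),\cdot)=q/2$. The estimation error is then $D_q/2\ge\theta/8$. By eq. (9) and Lemmas 2.1 and 3.1(1), this has probability at least $\frac34e^{-12p-1}\ge e^{-14p}$. Fix an outcome of the race that does at least as well as the average. ∎

This algorithm is neither ERM nor gradient descent, and the corollary makes no claim about those two methods.

### 6.2 Privacy-Preserving Prediction

An algorithm $K(\bar s,x)$ is an *$\varepsilon$-differentially private predictor* [DF18] if its output is $\varepsilon$-differentially private in $\bar s$ for each fixed $x$. For a loss $\ell$ with range in $[0,1]$, let $M(\bar s,(x,y))=\mathbb E_K\,\ell(K(\bar s,x),y)$. Then
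$$M(\bar s,z)\le e^\varepsilon M(\bar s',z)\quad\text{for all }z\text{ and all neighbors }\bar s,\bar s'.\tag{15}$$
We call $K$ *symmetric* if its output distribution does not depend on the order of the examples. Let $\Pi(n,\varepsilon,\alpha)$ be the supremum of
$$\Pr_{\bar s\sim\mathcal P^n}\big[\mathcal E_{\bar s}[M(\bar s)]\le\alpha\ \text{ and }\ \mathcal E_{\mathcal P}[M(\bar s)]\ge1/4\big]$$
over distributions, losses and symmetric $\varepsilon$-differentially private predictors.

**Theorem 6.2.** As $\alpha\to0$, uniformly over $\varepsilon\in(0,1]$ and $n\ge1/(\alpha\varepsilon)$,
$$\Pi(n,\varepsilon,\alpha)=\exp\left(-(1+o(1))\,\frac{\ln^2(1/\alpha)}{2\varepsilon}\right).$$
The lower bound holds for binary classification with the $0/1$ loss.

In both proofs, $r=\ln(1/\alpha)$, and $G$ is the event in the definition of $\Pi$.

*Proof of the upper bound.* Let $k=\lfloor r/\varepsilon\rfloor$, and draw $x_1,\dots,x_{n+k}$ independently from $\mathcal P$. For a $k$-element set $I\subseteq[n+k]$, let $x_{-I}$ be the dataset formed by the other $n$ points. Call $I$ *bad* if $x_{-I}\in G$ and $M(x_{-I},x_i)\ge1/8$ for all $i\in I$.

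On $G$, a fresh point has loss at least $1/8$ with probability at least $1/8$. So each $I$ is bad with probability at least $8^{-k}\Pr[G]$.

Now fix the points and count the ordered $k$-tuples that form bad sets. Suppose that $k-j$ entries have been chosen, and fix one bad set $I_0$ containing them. If $I$ is any bad set containing them, then $x_{-I}$ and $x_{-I_0}$ differ in at most $j$ elements after reordering. By symmetry and eq. (15),
$$M(x_{-I_0},x_i)\ge e^{-\varepsilon j}/8\quad\text{for all }i\in I.$$
The training error on $x_{-I_0}$ is at most $\alpha$, so at most $8\alpha ne^{\varepsilon j}$ indices outside $I_0$ satisfy this inequality. Inside $I_0$ there are $j$ unused indices, and $j\le\alpha n\varepsilon j\le\alpha ne^{\varepsilon j}$. Thus the next entry has at most $9\alpha ne^{\varepsilon j}$ possible values.

There are at least $n^k$ ordered tuples of distinct indices. Comparing the expected fraction of bad tuples with this count gives
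$$\Pr[G]\le\prod_{j=1}^k72\,\alpha e^{\varepsilon j}\le\exp\big(-k(r/2-5)\big).$$
Here we used $\varepsilon(k+1)\le r+1$. Since $k=(1-o(1))r/\varepsilon$, the bound follows. ∎

A single race would lose a factor of two in the lower bound. We use a sequence of races, in which the later ones need to win by less.

*Proof of the lower bound.* Set
$$J=\lceil\sqrt r\,\rceil,\qquad R=\ln\frac{2(J+1)}\alpha,\qquad R_j=\frac{J+1-j}J\,R\quad(1\le j\le J+1).$$
Take $J$ independent races for $\mathrm{RR}(1-\frac1{8J},\,e^{-R/J})$. Their privacy parameter is $\varepsilon_0\le R/J+\ln(8J)$. Define
$$\Lambda_j(\bar s,z)=\max_{q:\,q(z)=1}\lambda_{j,q}(\bar s),\qquad M(\bar s,z)=\frac12\exp\Big(\min\Big\{0,\ \min_{j\le J}\big(\varepsilon\Lambda_j(\bar s,z)-R_j\big)\Big\}\Big).$$
Give every point the label $0$. Let $K(\bar s,z)$ ignore the labels and predict $1$ with probability $M(\bar s,z)$. Then $K$ is symmetric, and its expected $0/1$ loss is $M$.

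The function $\ln M(\cdot,z)$ has sensitivity $\varepsilon$. Also $M\le1/2$, so neighboring values $M,M'$ satisfy
$$\frac{1-M'}{1-M}\le1+\frac{\varepsilon M}{1-M}\le e^\varepsilon.$$
Hence $K$ is an $\varepsilon$-differentially private predictor.

Fix $\bar s$, and suppose that $q_j$ wins race $j$ by $R_j/\varepsilon$ for every $j\le J$. Let $j(z)$ be the first index with $q_j(z)=0$, or $J+1$ if there is none. Then $M(\bar s,\cdot)$ equals
$$m(z)=\tfrac12e^{-R_{j(z)}}.$$

We examine $m$ when $q_1,\dots,q_J$ are independent draws from $\pi_{\bar s}$.

- If $z$ occurs in $\bar s$, then $\Pr[j(z)=j]\le e^{-(j-1)R/J}=e^{R_j-R}$. So $\mathbb E\,\mathcal E_{\bar s}[m]\le(J+1)e^{-R}/2=\alpha/4$.
- If $z$ does not occur in $\bar s$, then $m(z)=1/2$ except with probability at most $1/8$. The points of $\bar s$ have total mass at most $1/(4n)\le1/8$. So the nonnegative variable $1/2-\mathcal E_{\mathcal P}[m]$ has mean at most $1/8$.

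By Markov's inequality, $\mathcal E_{\bar s}[m]\le\alpha$ and $\mathcal E_{\mathcal P}[m]\ge1/4$ hold together with probability at least $1-\frac14-\frac12=\frac14$.

Apply Lemma 3.1(1) to each race, and sum over the successful tuples $(q_1,\dots,q_J)$. Then average over $\bar s$ and fix the races. Since $\sum_{j\le J}R_j=R(J+1)/2$, we obtain a predictor with
$$\Pr[G]\ge\frac14\exp\left(-J-\frac{\varepsilon_0R(J+1)}{2\varepsilon}\right).$$
Finally, $R=(1+o(1))r$, $\ \varepsilon_0(J+1)\le(1+o(1))r$ and $J=o(r^2)$. This proves the theorem. ∎

**Remark 6.3.** The order $\ln^2(1/\alpha)/\varepsilon$ is also optimal when the training error must be at most $\alpha$ on every dataset, which is the setting where [DF18] gives a tail bound. Divide the function above by $N(\bar s)=\max\{1,\mathcal E_{\bar s}[M(\bar s)]/\alpha\}$. Between neighbors, $N$ changes by a factor of at most $e^\varepsilon+1/(\alpha n)\le e^{2\varepsilon}$. The new predictor is therefore $3\varepsilon$-differentially private. Its training error is always at most $\alpha$, and it agrees with the old predictor on $G$.

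## References

- [BE02] O. Bousquet and A. Elisseeff. Stability and generalization. *JMLR*, 2002.
- [BGH+23] M. Bun, M. Gaboardi, M. Hopkins, R. Impagliazzo, R. Lei, T. Pitassi, S. Sivakumar and J. Sorrell. Stability is stable: connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.
- [BKZ20] O. Bousquet, Y. Klochkov and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. *COLT*, 2020.
- [BLM13] S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- [BNS+16] R. Bassily, K. Nissim, A. Smith, T. Steinke, U. Stemmer and J. Ullman. Algorithmic stability for adaptive data analysis. *STOC*, 2016.
- [Cha07] S. Chatterjee. Stein's method for concentration inequalities. *Probability Theory and Related Fields*, 2007.
- [Dew26] P. Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.
- [DF18] C. Dwork and V. Feldman. Privacy-preserving prediction. *COLT*, 2018.
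- [DMNS06] C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.
- [EMMZ20] A. Epasto, M. Mahdian, V. Mirrokni and M. Zampetakis. Optimal approximation–smoothness tradeoffs for soft-max functions. *NeurIPS*, 2020.
- [ER62] P. Erdős and C. A. Rogers. Covering space with convex bodies. *Acta Arithmetica*, 1962.
- [FV18] V. Feldman and J. Vondrák. Generalization bounds for uniformly stable algorithms. *NeurIPS*, 2018. Full version: arXiv:1812.09859.
- [FV19] V. Feldman and J. Vondrák. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. *COLT*, 2019.
- [HRS16] M. Hardt, B. Recht and Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. *ICML*, 2016.
- [LE18] C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.
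- [LL20] Q. Liu and Z. Lu. A tight lower bound for uniformly stable algorithms. arXiv:2012.13326, 2020.
- [MPX13] G. Miller, R. Peng and S. C. Xu. Parallel graph decompositions using random shifts. *SPAA*, 2013.
- [NN26a] T. Nguyen-Cung and B. T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.
- [NN26b] T. Nguyen-Cung and B. T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.
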